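# Fast Learning Rates for Stochastic Optimization: A Resampling Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast excess risk bounds in stochastic optimization are usually derived from uniform convergence or from concentration inequalities for stable algorithms. Li and Liu (2021) took the first route to a high probability rate of order $1/n^2$, up to logarithms, for the last iterate of stochastic gradient descent (SGD). Their theorem concerns smooth nonconvex losses with a Polyak–Łojasiewicz (PL) empirical risk and an optimal risk of order $1/n$. We give a short self-contained proof that takes neither route. Applying the PL inequality to a partly redrawn sample bounds the excess risk of all models at once, and one elementary martingale inequality controls the terms of that bound. The proof also removes the dimension from the sample size condition and a factor $\log n\log(1/\delta)$ from the $1/n^2$ term. A separate short argument gives the companion rate for empirical risk minimization (ERM).

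**Keywords:** excess risk, stochastic gradient descent, Polyak–Łojasiewicz condition, resampling

## 1. Introduction

### 1.1 Background

Stochastic optimization seeks a model $w\in\mathbb R^d$ with small population risk $F$, given an i.i.d. sample $S=(z_1,\dots,z_n)$ from an unknown distribution $\rho$. For a nonnegative loss $f$, the population and empirical risks are
$$F(w)=\mathbb E_{z\sim\rho}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).$$
Let $w^*$ minimize $F$ and put $F^*=F(w^*)$. ERM returns a minimizer of $F_S$. SGD starts from $w_1=0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and sets
$$w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}).\tag{1}$$

We write [LL] for Li and Liu (2021). Its main result, Theorem 32, assumes that the losses are $\beta$-smooth, that $F_S$ is PL with parameter $2\mu$ on a ball of radius $R$, and that the gradient noise is controlled. It states that if $T\asymp n^2$ and
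$$n\ge \frac{c\beta^2}{\mu^2}\Big(d+\log\frac{16\log(2nR+2)}{\delta}\Big),\tag{2}$$
then, with probability at least $1-\delta$,
$$F(w_{T+1})-F^*=O\Big(\frac{\log n\,\log^3(1/\delta)}{n^2}+\frac{F^*\log(1/\delta)}{n}\Big).\tag{3}$$

The proof in [LL] has two substantial parts. The statistical part imports a localized uniform convergence theorem for gradients from Xu and Zeevi (2020). The optimization part runs three successive martingale arguments, which bound a sum of squared gradients, the radius of the trajectory, and the error of the last iterate.

### 1.2 Main Contributions

We prove (3) from three short lemmas, with no imported learning bound or concentration theorem. The proof is Section 6.

For the statistical part, we redraw each sample point with a small constant probability $\theta$. The new sample again has law $\rho^n$, so its empirical risk is PL. Given $S$, that risk has mean $(1-\theta)F_S+\theta F$. In the averaged PL inequality, the population excess risk appears on the left with a factor $\theta$ and on the right with a factor $\theta^2$. Rearranging bounds it at every $w$, without any estimate of $\nabla F(w)-\nabla F_S(w)$.

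For the optimization part, we observe that Pinelis's proof of the vector Bernstein inequality still works when the squared norm is replaced by any nonnegative smooth function. Applied to the optimization error, it bounds the last iterate directly.

The same proof covers the convex version, Theorem 24 of [LL]. Their ERM results, Theorems 22 and 26, assume curvature of $F$ instead of $F_S$. We prove these separately for a unique population minimizer. The original argument uses uniqueness implicitly, and we show that its bound fails otherwise. We do not treat the $O(1/n)$ stability bounds or the averaged gradient bounds of [LL].

**Organization of the paper.** Section 2 reviews earlier work and Section 3 lists the assumptions. Sections 4 and 5 state the results for SGD and ERM, and Sections 6 and 7 prove them. Section 8 concludes. Appendix A contains the counterexample for non-unique minimizers.

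## 2. Related Work

### 2.1 Stability

Charles and Papailiopoulos (2018) derive stability from empirical curvature. Lei and Ying (2021) obtain $O(1/n)$ bounds in expectation under the empirical PL condition. The idea of using the curvature of a perturbed sample comes from this line of work, where a single point is replaced. Zhu et al. (2024) reach dimension-free rates of order $\log^2 n/n^2$ for Lipschitz losses through stability of gradients.

The closest result is due to Nguyen-Cung and Nguyen (2026). They obtain low-noise $O(1/n^2)$ bounds for all empirical minimizers under the empirical PL condition, and they also treat gradient descent. In particular, they already dispense with population PL and with a stable choice of minimizer. Their framework rests on a moment inequality for dependent Hilbert-valued sums, proved by Hoeffding decompositions, a weak-type estimate and interpolation.

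We replace a constant fraction of the points, as the noise operator on product spaces does (O'Donnell, 2014). After this step, the only sample averages to be controlled are two i.i.d. means at the fixed point $w^*$.

### 2.2 Uniform Convergence

Zhang et al. (2017) prove $O(1/n^2)$-type bounds for strongly convex ERM using covering numbers. Xu and Zeevi (2020) treat stationary points under the population PL condition by chaining and peeling. Our SGD proof needs no uniform deviation bound. Our ERM proof keeps their peeling, but replaces chaining by the averaging argument behind Morrey's inequality. Controlling a random field through a Sobolev embedding is a classical device; see, for example, Yoshida (2011).

### 2.3 Optimization Error

Karimi et al. (2016) give the expected $O(1/T)$ rate of SGD under the PL condition. Madden et al. (2020), building on Harvey et al. (2019), obtain it with high probability for sub-Gaussian noise, through a recursion for moment generating functions. The noise conditions of [LL], taken from Lei and Tang (2021), do not provide a fixed sub-Gaussian scale. We therefore work with the square root of the error and the hyperbolic cosine potential of Pinelis (1994).

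## 3. Assumptions

Norms are Euclidean, and $F$ is finite. The curvature conditions are imposed on a set $W$ that contains $w^*$ and the iterates. In [LL], $W$ is the ball $B(w^*,R)$.

As in the proofs of [LL], the problem is unconstrained: losses are defined on $\mathbb R^d$, and minima over $W$ are global minima. That paper uses this convention in its unprojected update, in the identity $\nabla F(w^*)=0$, and in its equations (31) and (34).

**Assumption 1 (Smoothness)** Each $f(\cdot;z)$ is nonnegative and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz.

**Remark 1** A $\beta$-smooth function $g$ that is bounded below satisfies
$$g(x+y)\le g(x)+\langle\nabla g(x),y\rangle+\tfrac\beta2\|y\|^2,\qquad \|\nabla g(x)\|^2\le2\beta\,(g(x)-\inf g).\tag{4}$$
The second inequality follows from the first at $y=-\nabla g(x)/\beta$. Both apply to $f(\cdot;z)$, $F_S$ and $F$. In particular, $\|\nabla f\|^2\le2\beta f$.

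**Assumption 2 (Stochastic Gradients)** For all $t$ and $z$,
$$\sqrt{\eta_t}\,\|\nabla f(w_t;z)\|\le G,\qquad \mathbb E_{j_t}\|\nabla f(w_t;z_{j_t})-\nabla F_S(w_t)\|^2\le\sigma^2.$$

**Remark 2** Assumptions 1 and 2 are Assumptions 2, 5 and 6 of [LL].

**Assumption 3 (Empirical Curvature)** For almost every $S\sim\rho^n$,
$$\mu\,\big(F_S(w)-\inf F_S\big)\le\|\nabla F_S(w)\|^2\qquad\text{for all }w\in W.\tag{5}$$

**Remark 3** Theorem 32 of [LL] assumes the stronger inequality with $4\mu$ in place of $\mu$. Their Theorem 24 assumes convexity and $\Delta(w)\ge\mu\|w-\bar w\|^2$, where $\Delta=F_S-\inf F_S$ and $\bar w$ is the nearest minimizer. This also implies (5), since
$$\Delta(w)\le\|\nabla F_S(w)\|\,\|w-\bar w\|\le\|\nabla F_S(w)\|\sqrt{\Delta(w)/\mu}.$$

The hypothesis on $F_S$ in these theorems is a condition on the random sample. It cannot be read as a condition on the observed sample alone. To see this, take $f(w;z)=z(w-1)^2/2$ with $z\sim\mathrm{Bernoulli}(1/n)$ and $n\ge2$. With probability at least $1/4$ we have $F_S\equiv0$, which is PL with every parameter. SGD then stays at $0$ and has excess risk $1/(2n)$, although $F^*=0$.

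The next two assumptions are used only in Sections 5 and 7.

**Assumption 4 (Noise Condition)** For some $B_*>0$ and all integers $2\le k\le n$,
$$\mathbb E\|\nabla f(w^*;z)\|^k\le\tfrac12k!\,B_*^{k-2}\,\mathbb E\|\nabla f(w^*;z)\|^2.$$

**Assumption 5 (Population Curvature)** For all $w\in W$, we have $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$.

**Remark 4** When $w^*$ is the only minimizer, Assumption 5 is the quadratic growth condition of Theorem 22 of [LL]. It then also follows from the PL inequality $2\mu(F-F^*)\le\|\nabla F\|^2$ on $\mathbb R^d$ (Karimi et al., 2016). Indeed, along the gradient flow, $\sqrt{2(F-F^*)/\mu}$ decreases at least as fast as arc length increases.

Throughout, $\kappa=\beta/\mu$. As in [LL], we take $\kappa\ge1$.

## 4. Empirical Curvature Scenario

Our main theorem concerns the last iterate of SGD. No convexity is assumed, and $W$ may be unbounded. Put $M=\sup_z f(w^*;z)$.

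**Theorem 5** *Suppose Assumptions 1, 2 and 3 hold and $n\ge4\kappa$. Run (1) with $\eta_t=\frac{2}{\mu(t+t_0)}$, where $t_0\ge4\kappa$. For $\delta\in(0,1)$, put*
$$\ell=\log(6/\delta),\qquad A=Gt_0+4\sigma\sqrt{\ell/\mu}+2G\ell.$$
*Then, for each $T\ge1$, with probability at least $1-\delta$ over the sample and the indices,*
$$F(w_{T+1})-F^*\le256\kappa^2\Big(\frac{\kappa A^2}{T}+\frac{9F^*\ell}{n}+\frac{3M\ell^2}{n^2}\Big).$$
*In particular, for $T\asymp n^2$ and $\delta\le1/2$,*
$$F(w_{T+1})-F^*=O\Big(\frac{\log^2(1/\delta)}{n^2}+\frac{F^*\log(1/\delta)}{n}\Big),$$
*which is $O(\log^2(1/\delta)/n^2)$ when $F^*=O(1/n)$.*

**Remark 6** Theorem 5 contains Theorems 24 and 32 of [LL], with the same step sizes and number of iterations. Condition (2) is relaxed to $n\ge4\kappa$. The noise condition is not used, and minimizers need not be unique. Among the constants hidden in (3), one is worse here: our coefficient of $F^*\ell/n$ has order $\kappa^2$, whereas the argument of [LL] gives order $\kappa$.

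**Remark 7** The constant $M$ adds no hypothesis. By (4),
$$M\le2\sup_zf(0;z)+\beta\|w^*\|^2,$$
and both quantities on the right already enter the constant in (3), through Lemmas 47 and 48 of [LL].

Moreover, if $W=B(w^*,R)$, then $M$ can always be replaced by a finite number. Assumption 2 at $t=1$ gives $\|\nabla f\|\le L:=G/\sqrt{\eta_1}+2\beta R$ on $W$. Put $M'=LR+L^2/(2\beta)$ and subtract $(f(w^*;z)-M')_+$ from $f(\cdot;z)$. This changes no gradient or excess risk and does not increase $F^*$. Every altered loss is at least $L^2/(2\beta)$ on $W$. Hence the new losses are bounded below, lie in $[0,M']$ at $w^*$, and satisfy $\|\nabla f\|^2\le2\beta f$ on $W$. The proof uses nonnegativity of $f$ only through these properties, so Theorem 5 holds with $M'$.

## 5. Population Curvature Scenario

Resampling does not apply when only $F$ has curvature. In that case we have the following bound.

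**Theorem 8** *There are absolute constants $c,C$ with the following property. Suppose Assumptions 1, 4 and 5 hold with $W=B(w^*,R)$. Let $\delta\in(0,1)$, $\ell=\log(6/\delta)$ and*
$$n\ge c\kappa^2\Big(d+\log\frac{8\log(2nR+2)}\delta\Big).$$
*Then, with probability at least $1-\delta$, every $w\in W$ satisfies*
$$F(w)-F^*\le4\big(F_S(w)-F_S(w^*)\big)+C\Big(\frac{\kappa F^*\ell}n+\frac{B_*^2\ell^2}{\mu n^2}+\frac\mu{n^2}\Big).$$

**Remark 9** For ERM the first term is nonpositive. By Remark 4, this gives Theorems 22 and 26 of [LL] for a unique population minimizer. Their proof needs uniqueness too, since its equation (29) identifies the fixed point $w^*$ with the minimizer nearest to $w$. Appendix A shows that the resulting bound is false without it.

A later revision of [LL], by Li, Tang and Liu, states the SGD theorem with a PL condition on $F$ and a separate PL constant $\mu_S$ for $F_S$. For a unique population minimizer, that form follows by inserting Lemma 12 below, which holds for a fixed sample, into Theorem 8. This route also gives the coefficient of order $\kappa$ mentioned in Remark 6.

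## 6. Proofs of Empirical Curvature Scenario

### 6.1 Basic Lemma

The following lemma adapts the argument of Pinelis (1994). We write $\mathbb E_t$ for expectation conditional on the past before step $t$.

**Lemma 10** *Let $Y_1,\dots,Y_m$ be martingale differences in a Euclidean space. Suppose $\|Y_t\|\le D$ and $\mathbb E_t\|Y_t\|^2\le v_t$, for constants $D$ and $v_t$ with $\sum_tv_t\le V$. Let $X_0\ge0$ be a constant and let $X_t=h_t(Y_t)$. Here $h_t$ is a nonnegative $2$-smooth function, determined by the past, with $h_t(0)\le X_{t-1}$. Then, for $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$\sqrt{X_m}\le\sqrt{X_0}+2\sqrt{V\ell}+D\ell.$$
*In particular, the choice $X_0=0$ and $h_t(y)=\|Y_1+\dots+Y_{t-1}+y\|^2$ gives, with the same probability,*
$$\|Y_1+\dots+Y_m\|\le2\sqrt{V\ell}+D\ell.\tag{6}$$

**Proof** The case $D=0$ is trivial. Otherwise, replace $Y_t$, $X_t$ and $h_t(y)$ by $Y_t/K$, $X_t/K^2$ and $h_t(Ky)/K^2$ for a suitable $K$, so that $D+\sqrt{V/\ell}=1$.

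Fix the past and the value of $Y_t$, and put $b=\|Y_t\|^2\le1$. By (4), for every real $s$,
$$q(s):=h_t(0)+s\langle\nabla h_t(0),Y_t\rangle+bs^2\ge h_t(sY_t)\ge0.$$
The discriminant of $q$ is therefore nonpositive, that is, $(q')^2\le4bq$. In particular, $\sqrt{q(s)}\le\sqrt{q(0)}+s$ for $s\ge0$.

The function $\psi(u)=\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is increasing and convex on $[0,\infty)$, and $4u\psi''+2\psi'=\psi$. Hence $\varphi=\psi\circ q$ satisfies, for $s\ge0$,
$$\varphi''(s)=\psi''(q)(q')^2+2b\,\psi'(q)\le b\,\varphi(s)\le b\,e^s\varphi(0).$$
Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives
$$\psi(X_t)\le\varphi(1)\le(1+b)\varphi(0)+\varphi'(0).$$
Now $\varphi(0)\le\psi(X_{t-1})$, and $\varphi'(0)$ is linear in $Y_t$. Thus $\mathbb E_t\psi(X_t)\le e^{v_t}\psi(X_{t-1})$. Iterating,
$$\mathbb Ee^{\sqrt{X_m}}\le2\,\mathbb E\psi(X_m)\le2e^{V+\sqrt{X_0}}.$$
By Markov's inequality, $\sqrt{X_m}\le\sqrt{X_0}+V+\ell$ with probability at least $1-2e^{-\ell}$. The normalization gives $V\le\sqrt{V\ell}$ and $\ell=D\ell+\sqrt{V\ell}$. ∎

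### 6.2 Resampling Bound

The next lemma takes the place of uniform convergence.

**Lemma 11** *Suppose Assumptions 1 and 3 hold and $n\ge4\kappa$. For almost every $S$, all $w\in W$ satisfy*
$$F(w)-F^*\le\frac{128\kappa}\mu\Big(\|\nabla F_S(w)\|^2+\|\nabla F_S(w^*)\|^2+\frac\beta n\max\{F_S(w^*),F^*\}\Big).$$

**Proof** Form $S'=(z_1',\dots,z_n')$ by replacing each $z_i$, independently with probability $\theta=1/(16\kappa)$, by a fresh draw from $\rho$. Then $S'\sim\rho^n$. By Fubini's theorem, for almost every $S$, condition (5) holds for $S$ and, conditionally almost surely, for $S'$.

Fix such an $S$, and then any $w\in W$. Write $\mathbb E'$ for expectation over $S'$ given $S$, and put
$$H=\mathbb E'F_{S'}=(1-\theta)F_S+\theta F,\qquad \Gamma=H(w)-H(w^*),\qquad \mathcal E=F(w)-F^*.$$

Average the inequality $\mu(F_{S'}(w)-F_{S'}(w^*))\le\|\nabla F_{S'}(w)\|^2$. The $z_i'$ are conditionally independent, so variances add. Together with $\|\nabla f\|^2\le2\beta f$, this gives
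$$\mu\Gamma\le\|\nabla H(w)\|^2+\frac1{n^2}\sum_{i=1}^n\mathbb E'\|\nabla f(w;z_i')\|^2\le\|\nabla H(w)\|^2+\frac{2\beta}n\big(\Gamma+H(w^*)\big).$$
Since $2\beta/n\le\mu/2$, we obtain the following, which is trivial if $\Gamma<0$:
$$\frac\mu2\,\Gamma\le\|\nabla H(w)\|^2+\frac{2\beta}nH(w^*).\tag{7}$$

Condition (5) at $w^*$ gives $F_S(w)-F_S(w^*)\ge-\|\nabla F_S(w^*)\|^2/\mu$, and (4) gives $\|\nabla F(w)\|^2\le2\beta\mathcal E$. Therefore
$$\Gamma\ge\theta\mathcal E-\frac1\mu\|\nabla F_S(w^*)\|^2,\qquad\|\nabla H(w)\|^2\le2\|\nabla F_S(w)\|^2+4\beta\theta^2\mathcal E.$$
Substituting both into (7),
$$\Big(\frac{\mu\theta}2-4\beta\theta^2\Big)\mathcal E\le2\|\nabla F_S(w)\|^2+\frac12\|\nabla F_S(w^*)\|^2+\frac{2\beta}nH(w^*).$$
The coefficient on the left equals $\mu/(64\kappa)$, and $H(w^*)\le\max\{F_S(w^*),F^*\}$. ∎

### 6.3 Optimization Error

**Lemma 12** *Suppose Assumptions 1 and 2 hold, and fix a sample $S$ satisfying (5). Let $\eta_t$, $\ell$ and $A$ be as in Theorem 5. With probability at least $1-2e^{-\ell}$ over the indices,*
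$$F_S(w_{T+1})-\inf F_S\le\kappa A^2/T.$$

**Proof** Put $\Delta=F_S-\inf F_S$ and $\eta_0=2/(\mu t_0)$. Let $u_t=w_t-\eta_t\nabla F_S(w_t)$ be the noiseless step. Since $\eta_t\le1/(2\beta)$, we obtain from (4), (5) and Bernoulli's inequality that
$$\Delta(u_t)\le\Delta(w_t)-\tfrac34\eta_t\|\nabla F_S(w_t)\|^2\le\Big(1-\frac3{2(t+t_0)}\Big)\Delta(w_t)\le\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^{3/2}\Delta(w_t).\tag{8}$$
Define
$$X_t=\frac{2\Delta(w_{t+1})}{\beta\eta_t^{3/2}},\qquad h_t(y)=\frac{2\Delta(u_t+\eta_t^{3/4}y)}{\beta\eta_t^{3/2}},\qquad Y_t=\eta_t^{1/4}\big(\nabla F_S(w_t)-\nabla f(w_t;z_{j_t})\big).$$
Then $h_t$ is nonnegative and $2$-smooth, $X_t=h_t(Y_t)$, and (8) says that $h_t(0)\le X_{t-1}$.

The $Y_t$ are martingale differences. By Assumption 2, for $t\le T$ we may take
$$D=2G\eta_T^{-1/4},\qquad v_t=\sigma^2\eta_t^{1/2},\qquad V=\frac{4\sigma^2}\mu\,\eta_T^{-1/2},$$
because $\sum_{t\le T}(t+t_0)^{-1/2}\le2\sqrt{T+t_0}$. Also, (5) and Assumption 2 give $\Delta(w_1)\le G^2/(\mu\eta_1)$. Since $\eta_0\ge\eta_1\ge\eta_T$,
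$$X_0\le\frac{2G^2}{\beta\mu\eta_1^2}\,\eta_T^{-1/2}=\frac{G^2(t_0+1)^2}{2\kappa}\,\eta_T^{-1/2}\le G^2t_0^2\,\eta_T^{-1/2}.$$
Lemma 10 now yields $\sqrt{X_T}\le A\eta_T^{-1/4}$ with the stated probability. Hence $\Delta(w_{T+1})\le\beta\eta_TA^2/2\le\kappa A^2/T$. ∎

### 6.4 Proof of Theorem 5

**Proof** We bound the three terms of Lemma 11. Each bound holds with probability at least $1-2e^{-\ell}=1-\delta/3$.

First, Lemma 12 and (4) give
$$\|\nabla F_S(w_{T+1})\|^2\le2\beta\kappa A^2/T.$$

Second, the vectors $\nabla f(w^*;z_i)$ are independent and centered. They have norm at most $\sqrt{2\beta M}$ and second moment at most $2\beta F^*$. By (6),
$$\|\nabla F_S(w^*)\|^2\le\frac{16\beta F^*\ell}n+\frac{4\beta M\ell^2}{n^2}.$$

Third, the centered variables $f(w^*;z_i)-F^*$ have absolute value at most $M$ and variance at most $MF^*$. By (6),
$$F_S(w^*)\le F^*+2\sqrt{\frac{MF^*\ell}n}+\frac{M\ell}n\le2F^*+\frac{2M\ell}n.$$

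Lemma 11 holds for all $w\in W$ simultaneously, so it applies to $w_{T+1}$. Inserting the three bounds and using $\ell\ge1$ proves the theorem. ∎

## 7. Proofs of Population Curvature Scenario

This section is independent of Section 6.

### 7.1 Basic Lemma

Assumption 4 controls only $n$ moments, so we use the standard moment form of Bernstein's inequality.

**Lemma 13** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered random vectors, let $p\ge2$ be even, and let $B>0$. If $\mathbb E\|\xi_1\|^k\le\frac12k!\,vB^{k-2}$ for $2\le k\le p$, then*
$$\big(\mathbb E\|\xi_1+\dots+\xi_n\|^p\big)^{1/p}\le e\big(\sqrt{nvp}+2Bp\big).$$

**Proof** Expand $(\sum_{i,j}\langle\xi_i,\xi_j\rangle)^{p/2}$. A term in which some index occurs exactly once has mean zero. Bound every other term by the product of the norms. For $0<\lambda\le1/(2B)$, the multinomial theorem gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le\frac{p!}{\lambda^p}\Big(1+\sum_{k=2}^p\frac{\lambda^k\,\mathbb E\|\xi_1\|^k}{k!}\Big)^n\le\Big(\frac p\lambda\Big)^pe^{nv\lambda^2}.$$
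Take $1/\lambda=2B+\sqrt{nv/p}$. ∎

### 7.2 Proof of Theorem 8

**Proof** Translate so that $w^*=0$. Define $g$ by
$$F(w)-F^*=F_S(w)-F_S(0)-\langle\nabla F_S(0),w\rangle+g(w).\tag{9}$$
Then $g(0)=0$, and $\nabla g(u)$ is an average of $n$ i.i.d. centered vectors of norm at most $2\beta\|u\|$. Let
$$p=2\big\lceil d+\log(8\log(2nR+2)/\delta)\big\rceil.$$
For $c$ large enough, $p\le n$.

Fix $r>0$. Let $U$ be uniform on $B(0,r)$ and put $N_r=(\mathbb E_U\|\nabla g(U)\|^p)^{1/p}$. Apply Lemma 13 at each $u\in B(0,r)$, with $B=2\beta r$ and $v=B^2$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-p}$,
$$N_r\le6e^2\beta r\sqrt{p/n}.\tag{10}$$

For $\|w\|\le r$ and $0<s\le1$, the point $w+s(U-w)$ is uniform on a ball of radius $sr$ inside $B(0,r)$. Its law is thus at most $s^{-d}$ times the law of $U$. By Hölder's inequality and $p\ge2d$,
$$|g(w)-\mathbb E_Ug(U)|\le2r\int_0^1\mathbb E_U\|\nabla g(w+s(U-w))\|\,ds\le2rN_r\int_0^1s^{-d/p}\,ds\le4rN_r.$$
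Using this at $w$ and at $0$ gives $|g(w)|\le8rN_r$.

Now apply (10) to $r=1/n,2/n,4/n,\dots$, stopping at the first radius that is at least $R$. There are at most $3\log(2nR+2)$ such radii. Each $w\in W$ satisfies $\|w\|\le r\le2\max\{\|w\|,1/n\}$ for one of them. So, for $c$ large enough, with probability at least $1-\delta/2$,
$$|g(w)|\le192e^2\beta\sqrt{p/n}\,\big(\|w\|^2+n^{-2}\big)\le\frac\mu4\big(\|w\|^2+n^{-2}\big)\qquad\text{for all }w\in W.$$

Insert this into (9), together with $|\langle\nabla F_S(0),w\rangle|\le\frac2\mu\|\nabla F_S(0)\|^2+\frac\mu8\|w\|^2$. Assumption 5 gives $\frac{3\mu}8\|w\|^2\le\frac34(F(w)-F^*)$, so
$$F(w)-F^*\le4\big(F_S(w)-F_S(0)\big)+\frac8\mu\|\nabla F_S(0)\|^2+\frac\mu{n^2}.$$

Finally, apply Lemma 13 to $\nabla f(0;z_i)$ with $v=2\beta F^*$, $B=B_*$ and exponent $p_0=2\lceil\ell\rceil\le p$. By Markov's inequality, with probability at least $1-\delta/2$,
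$$\|\nabla F_S(0)\|\le e^2\Big(\sqrt{\frac{2\beta F^*p_0}n}+\frac{2B_*p_0}n\Big).$$
The last two displays prove the theorem. ∎

## 8. Conclusions

The $O(1/n^2)$ rate for SGD under empirical curvature follows from an averaged PL inequality and one martingale estimate. Lemma 11 does not refer to the algorithm, so it gives an excess risk bound for any method that makes the empirical gradient small. We leave open whether the resampling argument can reduce the coefficient of $F^*\log(1/\delta)/n$ from order $\kappa^2$ to order $\kappa$.

## Appendix A: Non-Unique Population Minimizers

The proofs of Theorems 22 and 26 in [LL] end with an explicit bound whose constants do not depend on $d$. When $F^*=0$, that bound is $O(1/n^2)$ at fixed confidence. We show that it fails without uniqueness, by adapting the random subset construction of Feldman (2016).

Fix an integer $m\ge1$, and let $d\ge2$ and $n=md$. By the standard packing bound on the sphere, there is a set $\mathcal V$ of $2^n$ unit vectors in $\mathbb R^d$ with pairwise angles at least $2\alpha$, where $\alpha\in(0,\pi/3]$ depends only on $m$. Put $r=1/\cos\alpha\in(1,2]$. Let $z$ be a uniformly random subset of $\mathcal V$, and define
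$$K_z=\operatorname{conv}\big(B(0,1)\cup\{rv:v\in z\}\big),\qquad f(w;z)=\tfrac12\operatorname{dist}(w,K_z)^2.$$
These losses are convex, nonnegative and $1$-smooth, and they vanish on $B(0,1)$. Take $w^*=0$ and $R=2$. Then $F^*=0$, and Assumption 4 holds with $B_*=1$.

For a unit vector $u$, at most one $v\in\mathcal V$ has $\langle u,rv\rangle>1$. Hence $K_z\subseteq\{x:\langle u,x\rangle\le1\}$ with probability at least $1/2$. It follows that
$$F(w)\ge\tfrac14\operatorname{dist}(w,B(0,1))^2.$$
So $F$ grows quadratically away from its set of minimizers. By the argument in Remark 3, it is also PL. Both constants are absolute, so the sample size condition holds with $\delta=1/2$ for a large fixed $m$ and all large $d$.

Each $v\in\mathcal V$ belongs to all of $z_1,\dots,z_n$ with probability $2^{-n}$, independently over $v$. With probability at least $1-1/e$, some $v$ does. Then $rv$ minimizes $F_S$, while its excess risk is at least $(r-1)^2/4$. This lower bound stays fixed as $d$ and $n=md$ tend to infinity.
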